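# Globally convergent analytical feedback rules for a class of isoelastic harvesting and growth problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Analytical feedback rules for discounted harvesting and growth problems usually come from expansions in the discount rate or about the steady state, and it is rarely known where these converge. We consider the deterministic problem with one stock and isoelastic utility. The growth function is concave and analytic, and its elasticity is assumed to have nonpositive imaginary part in a sector above the positive axis. This class contains the logistic, Pella–Tomlinson, Gompertz and Cobb–Douglas laws, and CES laws with substitution elasticity below one.

We prove that a power of the optimal feedback is a complete Bernstein function of a power of the stock. Both exponents are explicit and independent of the discount rate. The feedback is therefore given by a continued fraction whose coefficients are computed at the steady state. Its truncations are nested upper and lower bounds that converge geometrically at every positive stock level, for every positive discount rate with an interior steady state.

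JEL classification: C61; C63; O41; Q22

Keywords: Optimal Feedback; Renewable Resources; Ramsey Model; Complete Bernstein Functions; Continued Fractions

## 1 Introduction

Optimal harvesting of a renewable resource and optimal growth of an economy lead to the same control problem. Without discounting, the optimal feedback is determined by an equation free of derivatives (Ramsey 1928). With discounting, exact formulae are known only for special parameter values, see e.g. Smith 2006.

Sandal and Berge 2004 sought analytical feedback rules with error control. Their iteration produces alternating upper and lower bounds and recovers the perturbation formulae of Sandal and Steinshamn 1997. Each step requires a new quadrature, and their convergence condition fails when the discount rate is large. Roulleau-Pasdeloup 2026 gives a global closed form approximation for the neoclassical growth model, working with the dependence of the saddle path on the discount rate.

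A second approach expands about the steady state (Al'brekht 1961). Judd and Guu 1997 found numerically that the resulting approximations, and Padé approximants in particular, are accurate far from it. Fernández-Villaverde and Rubio-Ramírez 2006 improved accuracy by changes of variable. The supporting theory is local. In the scalar undiscounted problem, the singularities that limit convergence can be read from an explicit formula (Elias et al. 2026). With discounting there is no such formula, and accuracy is usually checked afterwards from residuals (Santos 2000).

In this paper we show that the feedback has no singularities in an explicit sector of complex stock levels. We assume isoelastic utility, an interior steady state, and a condition on the elasticity of the growth function that involves no parametric form. The result is a sequence of closed form upper and lower bounds.

Take for example logistic, Gompertz or Cobb–Douglas growth, and an elasticity of marginal utility between 1/3 and 2. Measure the stock $x$ in units of its steady state. The logarithms of our $n$-th upper and lower bounds then differ by at most

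$$3\,|\log x|\,\left|\frac{\sqrt x-1}{\sqrt x+1}\right|^{n}\qquad\text{for all }x>0,$$

whatever the discount rate. We also prove global convergence of Judd and Guu's Padé approximation in the Cobb–Douglas model, on a parameter range that contains the usual calibrations.

The nearest structural result known to us concerns portfolio choice, where Mostovyi et al. 2021 show that complete monotonicity of inverse marginal utility can pass to the value function. The idea of justifying Padé approximants through the sign of an imaginary part was used for the anharmonic oscillator by Loeffel et al. 1969.

The main results are Propositions 1 and 2. Examples are given in Section 3, and the limits of the method are discussed in Section 4.

## 2 The Model

We consider the problem

$$V(x(0))=\max_u\int_0^\infty e^{-\delta t}U(u(t))\,dt, \tag{1}$$

subject to

$$\dot x=f(x)-u,\qquad x\ge0,\quad u\ge 0. \tag{2}$$

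Here $x$ is a resource or capital stock, $f$ its net growth, and $u$ the harvest or consumption.

### 2.1 The Feedback Approach

As in Sandal and Berge 2004, we eliminate time and look for $u=u(x)$ satisfying

$$U(u)+(f-u)\,U'(u)=\delta V,\qquad V'=U'(u). \tag{3}$$

For $U'(u)=u^{-\theta}$, differentiation gives

$$\theta\,(u-f)\,u'=(\delta-f')\,u. \tag{4}$$

Define $W(x)$ by $U(W)=\delta V$. This is the constant harvest that is worth as much as the optimal program, in the spirit of Weitzman 1976. With $y\stackrel{def}{=}u/W$, Eq. (3) becomes

$$f=W\,F(y),\qquad W'=\delta\,y^{-\theta},\qquad F(y)\stackrel{def}{=}\frac{y^\theta-\theta y}{1-\theta}. \tag{5}$$

For $\theta=1$ we have $F(y)=y(1-\log y)$. In all cases $F(1)=1$, and $F'(y)$ has the sign of $1-y$.

#### 2.1.1 Key definitions and assumptions

We use the elasticities

$$\eta\stackrel{def}{=}xf'/f,\qquad E\stackrel{def}{=}xW'/W,\qquad \alpha\stackrel{def}{=}\eta(0+).$$

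**A1** $\delta>0$ and $U'(u)=u^{-\theta}$ with $\theta>0$.

**A2** $f$ is continuous and concave on $[0,\infty)$, real analytic on $(0,\infty)$, and positive for small $x>0$. There is a steady state $x^*>0$ with $f'(x^*)=\delta$ and $f''(x^*)<0$. Units are chosen so that $x^*=1$.

**A3** For a number $\nu\ge1$, the elasticity $\eta$ extends meromorphically to $|\arg x|<\pi/\nu$, and $\operatorname{Im}\eta\le0$ for $0<\arg x<\pi/\nu$.

**A4** $\dfrac{\alpha}{\alpha+2\nu}\le\theta\le\dfrac{1+\nu}{\alpha}$.

Lemma 1 shows that $0<\alpha\le1$. Assumption A3 remains true when $\nu$ is increased, so A4 can be met for every $\theta>0$ by choosing $\nu$ large enough. It holds automatically for $1/3\le\theta\le2$. Throughout, we write $z\stackrel{def}{=}x^\nu$.

**Definition 1** *Complete Bernstein function*

A function $\Phi\ge0$ on $(0,\infty)$ is a complete Bernstein function if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\Phi\ge0$ in the upper half plane. It is *normalized* if $\Phi(1)=1$.

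These are exactly the functions

$$\Phi(z)=C_0+C_1z+\int_{(0,\infty)}\frac{z}{z+t}\,\mu(dt), \tag{6}$$

where $C_0,C_1\ge0$ and $\mu$ is a positive measure for which the integral converges (Schilling et al. 2012, Chapter 6). They are concave and nondecreasing, and they satisfy $0\le\arg\Phi\le\arg z$ in the upper half plane. The normalized ones form a compact set under locally uniform convergence in the cut plane.

**Lemma 1** *Form of the growth function*

Under A2 and A3,

$$\eta=\alpha-\int_{(0,\infty)}\frac{z}{z+t}\,\mu(dt)-\frac{\nu kz}{1-kz}, \tag{7}$$

where $0<\alpha\le1$, $0\le k<1$, and $\mu\ge0$ has total mass $|\mu|\le\alpha+\nu-1$.

Proof: By concavity, $f$ has at most one positive zero $K$. It is simple and exceeds 1. Put $k=K^{-\nu}$, or $k=0$ if there is no zero.

As a function of $z$, $-\eta$ has nonnegative imaginary part in the upper half plane. Removing the atom at $1/k$ from its Nevanlinna representation shows that the same holds for $P=-\eta-\nu kz/(1-kz)$. Thus $P$ is analytic and nondecreasing on $(0,\infty)$.

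Concavity gives $\eta\le1$ near $0$. It gives $\eta\ge1$ beyond $K$, and $\eta\ge0$ everywhere if $k=0$. Hence $P+\alpha$ is a complete Bernstein function that vanishes at $0$ and is bounded by $\alpha+\nu-1$. Eq. (7) now follows from Eq. (6). Finally, $\alpha\ge\eta(1)>0$. □

**Definition 2** *Regular data*

The data $(f,\theta,\delta)$ are regular if $f(1)>0$, $\delta=f'(1)>0$, A4 holds, and $f$ has an elasticity of the form (7) with

$$0<\alpha<1,\qquad 0<k<1,\qquad |\mu|<\alpha+\nu-1,\qquad\theta\ne1.$$

We prove the main result for regular data first and then pass to a limit. Concavity is not required of regular data. Integration of Eq. (7) gives

$$\log f=\text{const}+\alpha\log x-\frac1\nu\int\log\frac{z+t}{1+t}\,\mu(dt)+\log(1-kz).$$

For regular data we therefore have

$$\operatorname{Im}\eta<0\quad\text{and}\quad\arg f<\alpha\arg x\qquad\text{for }0<\arg x<\pi/\nu. \tag{8}$$

On the real axis, $\eta\le\alpha$ on $(0,K)$. On $(K,\infty)$ it decreases to

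$$\eta(\infty)=\alpha+\nu-|\mu|\in(1,1+\nu).$$

Since $x^2f''=f\{x\eta'-\eta(1-\eta)\}$, it follows that

$$f''(x)<0\quad\text{wherever}\quad 0<\eta(x)<1. \tag{9}$$

#### 2.1.2 Monotonicity properties

The next lemma is standard. We include it because it is also needed for regular data.

**Lemma 2** *The saddle path*

Assume A1 and A2, or let the data be regular. Then Eq. (4) has a positive, increasing, real analytic solution on $(0,\infty)$ with $u(1)=f(1)$ and $u'(1)>\delta$. Its payoff satisfies Eqs. (3) and (5). Under A2 it is the optimal feedback.

Proof: In both cases $f>0$ on $(0,1]$, $f''(1)<0$, and $\delta-f'$ has the sign of $x-1$. The system $\dot x=f-u$, $\theta\dot u=(f'-\delta)u$ has a saddle at $(1,f(1))$. Its stable manifold is an analytic graph, whose slope $u_1>\delta$ is the positive root of

$$\theta(u_1-\delta)u_1=-f''(1)f(1). \tag{10}$$

Continue this graph by Eq. (4) in the regions $\{x<1,\ 0<u<f\}$ and $\{x>1,\ u>f\}$. It cannot reach $u=0$, which is a solution. It cannot reach $u=f$, because near that curve $u'$ is large and positive, which moves the graph away from it. It cannot blow up, because $u'$ is bounded for large $u$. So it exists on $(0,\infty)$.

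Define $V$ by the first of Eqs. (3). Eq. (4) then gives $V'=U'(u)$, and hence $\frac{d}{dt}(e^{-\delta t}V)=-e^{-\delta t}U(u)$ along the path. Thus $V$ is the payoff, $\delta V$ is an average of values of $U$, and $W>0$ is well defined.

Under A2, optimality follows from Mangasarian's sufficiency argument (Seierstad and Sydsæter 1999). The Hamiltonian is concave, the costate $e^{-\delta t}U'(u)$ is positive, its product with the stock tends to zero, and competing stocks are nonnegative. □

Write $f=\sum f_n(x-1)^n$ and $u=\sum u_n(x-1)^n$. Then $u_0=f_0$, and Eq. (4) gives

$$\theta\sum_{j=1}^n(u_j-f_j)(n+1-j)\,u_{n+1-j}=-\sum_{j=1}^n(j+1)f_{j+1}u_{n-j}. \tag{11}$$

For $n\ge2$ this is linear in $u_n$, with coefficient $\theta\{(n+1)u_1-n\delta\}>0$. So $u_n$ is an explicit continuous function of $\theta,f_0,\dots,f_{n+1}$. The Taylor coefficients of $W$ follow from $W(1)=f_0$ and $W'=\delta(W/u)^\theta$, and they too depend continuously on the data.

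**Lemma 3** *Monotonicity on the real axis*

For regular data, $y'>0$ and $0<E<1$ on $(0,\infty)$. Moreover $y(0+)=0$ and $y(\infty)=\infty$.

Proof: We have $y(1)=1$ and $y'(1)=(u_1-\delta)/u_0>0$. Suppose $y'(x_0)=0$, with $y'>0$ between $1$ and $x_0$. At $x_0$, Eq. (5) gives

$$W''=0,\qquad f'=W'F(y),\qquad f''=WF'(y)\,y''.$$

Since $f$ has no double zero, $F(y)\ne0$ there, and so $\eta(x_0)=E(x_0)>0$.

This number is less than 1. For $x_0<1$ this follows from $\eta\le\alpha$. For $x_0>1$ it follows because $W$ is concave on $[1,x_0]$ and $E(1)=\eta(1)<1$. Hence $f''(x_0)<0$ by Eq. (9). But $(x_0-1)y''(x_0)\le0$ and $(x_0-1)F'(y(x_0))<0$, which give $f''(x_0)\ge0$. This is a contradiction.

Thus $y'>0$. Then $W$ is positive, increasing and strictly concave, so $0<E<1$.

If $y(0+)>0$, then $W'$ is bounded and $W=f/F(y)\to0$ at $0$. This gives $f=O(x)$, contrary to $\alpha<1$. If $y(\infty)<\infty$, then $f=O(W)=O(x)$ at infinity, contrary to $\eta(\infty)>1$. □

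#### 2.1.3 Continuation to complex stock levels

A solution of Eq. (4) can branch at a complex point where $u=f$. We exclude such points by showing that certain inequalities between angles cannot become equalities. This type of argument is familiar from geometric function theory (Miller and Mocanu 2000).

Let the data be regular, and put

$$p\stackrel{def}{=}\min(1,\theta),\qquad q\stackrel{def}{=}\max(1,\theta),\qquad L\stackrel{def}{=}\frac{2\pi}{q-p}.$$

Then $pq=\theta$ and $F(y)=(qy^p-py^q)/(q-p)$. Assumption A4 implies

$$q\alpha\le1+\nu,\qquad \alpha\pi/\nu\le pL. \tag{12}$$

We use the logarithmic variables

$$w=s+i\sigma=\log x,\qquad \omega=\log W,\qquad\lambda=\log y,$$

and the angles

$$a=\operatorname{Im}\omega,\qquad v=\operatorname{Im}\lambda,\qquad b=\arg f.$$

From Eq. (5),

$$\omega_w=E=\delta\,e^{\,w-\omega-\theta\lambda},\qquad \frac{yF'(y)}{F(y)}\,\lambda_w=\eta-E. \tag{13}$$

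Accordingly, $\arg E$ will mean $\sigma-a-\theta v$. Let $S_\phi$ be the strip $0<\sigma<\phi$. The inequalities to be proved are

$$0<a<\sigma,\qquad 0<v<L. \tag{14}$$

**Lemma 4** *Small and large stocks*

For regular data and each $\phi<\pi/\nu$ there is $s_0$ such that $\omega$ and $\lambda$ continue holomorphically from the real line to $\{|s|>s_0,\ |\sigma|<\phi\}$. They satisfy Eq. (14) there when $\sigma>0$.

The proof is given in Appendix A.

**Lemma 5** *Inequalities between angles*

Let the data be regular and $\phi\le\pi/\nu$. Suppose that $\omega$ and $\lambda$ continue holomorphically to $S_\phi$ and satisfy Eq. (14). Then in $S_\phi$

$$v\le\max\Big\{\frac bp,\frac{\pi+b}{q}\Big\},\qquad a+v\le\max\Big\{\frac bp,\ \pi+b\Big\}, \tag{15}$$

$$\min\{-\nu\sigma,\ \sigma-b-\pi\}\le\arg E\le\sigma. \tag{16}$$

Proof: For $0<v<L$, the number $-pe^{(q-p)\lambda}$ has principal argument $(q-p)v-\pi$. Adding $q>0$ moves this argument towards zero. Hence

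$$G(\lambda)\stackrel{def}{=}p\lambda+\operatorname{Log}\frac{q-pe^{(q-p)\lambda}}{q-p}$$

is a holomorphic logarithm of $F(e^\lambda)$ for $0<v<L$, and $\operatorname{Im}G$ lies between $pv$ and $qv-\pi$.

The identity $G(\lambda)=\log f-\omega$ holds near $w=0$, and therefore throughout $S_\phi$. At each point we thus have

$$pv\le b-a\qquad\text{or}\qquad qv\le\pi+b-a.$$

Eq. (15) follows, since $a>0$ and $p\le1\le q$.

In the first case, Eqs. (8) and (12) give

$$\arg E\ge\sigma-a-q(b-a)\ge(1-q\alpha)\sigma\ge-\nu\sigma.$$

In the second case, $\arg E\ge\sigma-a-qv\ge\sigma-b-\pi$. The upper bound in Eq. (16) holds because $a,v>0$. □

**Proposition 1** *The Bernstein property of the optimal feedback*

Assume A1–A4 and put

$$m\stackrel{def}{=}\max\Big\{1+\frac\alpha\nu,\ \frac{\alpha}{\theta\nu}\Big\}\le3.$$

Then $u^{1/m}$ and $W^\nu$ are complete Bernstein functions of $z=x^\nu$. In particular, $u$ and $W$ are holomorphic and have no zeros in $|\arg x|<\pi/\nu$.

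Proof: In steps (i)–(v) the data are regular.

(i) *The largest strip.* Let $\phi\le\pi/\nu$ be the largest height for which $\omega$ and $\lambda$ continue to $S_\phi$ and satisfy Eq. (14). We have $\phi>0$. Indeed, Lemma 4 covers large $|s|$, and on a compact interval Eq. (14) holds for small $\sigma$ because $\lambda_w>0$ and $0<\omega_w<1$ by Lemma 3.

Suppose $\phi<\pi/\nu$. Fix $w_0$ with imaginary part $\phi$, and let $x_0=e^{w_0}$. At this point $b<\alpha\phi$. Lemma 5 and Eq. (12) therefore give $c>0$ such that

$$v\le L-c,\qquad|\arg E|\le\pi-c\qquad\text{in }S_\phi\text{ near }w_0. \tag{17}$$

All limits $w\to w_0$ below are taken within $S_\phi$.

(ii) *The harvest does not tend to $f(x_0)$.* Suppose that it does. By Eq. (5),

$$e^{(\theta-1)\lambda}=\theta+(1-\theta)f/u, \tag{18}$$

and the right hand side tends to 1. Since $0<v\le L-c$, this forces $\lambda\to0$.

Put $\zeta=G(\lambda)=\log f-\omega$. Then $\zeta\to0$, so $\omega$ has a limit. Hence $E$ has a limit $E_0$, with argument $\phi-\lim a\in[0,\phi]$. By Eq. (8),

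$$\zeta_w\to c_0\stackrel{def}{=}\eta(x_0)-E_0,\qquad\operatorname{Im}c_0<0.$$

Integration along segments gives $\zeta=c_0(w-w_0)(1+o(1))$.

On a small half circle about $w_0$, the argument of $w-w_0$ runs through $(-\pi,0)$. Since $\arg c_0\in(-\pi,0)$, the argument of $\zeta$ passes through $-\pi$. So $\zeta$ is real and negative at points of $S_\phi$ arbitrarily near $w_0$.

On the other hand, $G(\lambda)=-\frac\theta2\lambda^2+\cdots$ has real coefficients. Near $0$ it is minus the square of a conformal map that preserves the real axis, so it is negative only for real $\lambda$. This contradicts $v>0$.

(iii) *Continuation across $w_0$.* By (ii), there is a sequence $w_j\to w_0$ along which $u$ tends to a value different from $f(x_0)$, possibly infinite. We apply Painlevé's classical argument (Hille 1976). Near this limit, Eq. (4) is a regular holomorphic equation for $u$, or for $1/u$ if the limit is infinite. Cauchy's existence theorem gives solutions on discs of a fixed radius about the points $w_j$, and these discs eventually contain $w_0$.

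Since $u\equiv0$ and $1/u\equiv0$ are solutions, uniqueness excludes the limits $0$ and $\infty$. Thus $\log u=\omega+\lambda$ continues across $w_0$.

By Eq. (18), so does

$$Z\stackrel{def}{=}e^{(1-\theta)\omega}=u^{1-\theta}\{\theta+(1-\theta)f/u\}.$$

If $Z(w_0)=0$, then $E=Z_w/((1-\theta)Z)$ has a simple pole with real residue at $w_0$. Then $E/|E|$ comes arbitrarily close to $-1$ in $S_\phi$ near $w_0$, contrary to Eq. (17). Hence $Z(w_0)\ne0$, and both $\omega$ and $\lambda$ continue across $w_0$.

(iv) *The inequalities remain strict at $w_0$.* By continuity, Eq. (14) holds in the weak sense on the line $\sigma=\phi$, and Eq. (17) holds at $w_0$. In particular $v<L$ there. Three equalities must be excluded.

1. Suppose $v=0$. Then $v$ has a minimum along the line, so $\lambda_w$ is real. Also $y$ is real and $F(y)=f/W\ne0$. By Eq. (13), $\eta-E$ is real. But $\arg E=\phi-a\in[0,\phi]$ and $\operatorname{Im}\eta<0$, so this is impossible.

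2. Suppose $a=0$. Then $\operatorname{Im}E=a_s=0$ and $\operatorname{Re}E=a_\sigma\le0$. Since $E\ne0$, this contradicts Eq. (17).

3. Suppose $a=\phi$. Then $\operatorname{Im}E=a_s=0$. But $\arg E=-\theta v$ lies in $(-\pi,0)$ by item 1 and Eq. (17).

(v) *Conclusion for regular data.* Apply Lemma 4 with a height between $\phi$ and $\pi/\nu$. Cover the remaining compact part of the line $\sigma=\phi$ by finitely many discs from (iii) and (iv). This extends Eq. (14) to a wider strip, which is a contradiction. Hence $\phi=\pi/\nu$.

For $\operatorname{Im}z>0$ we now have $0<\arg W^\nu<\pi$. Eqs. (8) and (15) give $0<\arg u=a+v<m\pi$. Reflection in the real axis proves both assertions.

(vi) *General data.* For small $\tau>0$, replace $(\alpha,\mu,k)$ in Eq. (7) by

$$\big((1-\tau)\alpha,\ (1-2\tau)\mu,\ k+\tau\big).$$

Keep $f(1)$ fixed, and take the new value of $f'(1)$ as the discount rate. If $\theta=1$, replace it by $1+\tau$. These data are regular.

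As $\tau\to0$, the normalized functions $u^{1/m}$ and $W^\nu$ for these data converge along a subsequence to complete Bernstein functions. By Eqs. (10) and (11), the limits have the same Taylor series at $z=1$ as the corresponding functions for the original data. The latter are real analytic on $(0,\infty)$ by Lemma 2, so they equal the limits. □

Remark: When $\nu=1$, it follows that $V'=u^{-\theta}$ is completely monotone. Thus the derivatives of the value function alternate in sign to all orders.

#### 2.1.4 An Iteration Scheme

Start from the normalized function $\Phi_0(z)\stackrel{def}{=}(u(x)/u_0)^{1/m}$, and define

$$g_n=\Phi_{n-1}'(1),\qquad \Phi_n=\frac{g_n}{1-g_n}\cdot\frac{z-\Phi_{n-1}}{\Phi_{n-1}-1}. \tag{19}$$

If $g_n$ is $0$ or $1$, put $\Phi_n=1$.

These operations can be carried out on the Taylor series from Eq. (11). The numbers $g_1,\dots,g_n$ are thus obtained from $\theta,\nu,m$ and $f_0,\dots,f_{n+1}$ by arithmetic operations and the single square root in Eq. (10). Put

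$$T_g(t)\stackrel{def}{=}\frac{gz+(1-g)t}{g+(1-g)t},\qquad P_n\stackrel{def}{=}T_{g_1}\circ\dots\circ T_{g_n}(1),\qquad Q_n\stackrel{def}{=}T_{g_1}\circ\dots\circ T_{g_n}(z).$$

Both $P_n$ and $Q_n$ are rational in $z$. The $P_n$ are the convergents of

$$1+\cfrac{g_1(z-1)}{1+\cfrac{(1-g_1)g_2(z-1)}{1+\cfrac{(1-g_2)g_3(z-1)}{1+\cdots}}}. \tag{20}$$

Equivalently, they are the Padé approximants of $\Phi_0$ of types $[j/j]$ and $[j+1/j]$.

Continued fractions of this form, and their error bounds, are classical (Wall 1948, Gragg 1968). Proposition 1 is what makes that theory applicable here. We include a short proof of the estimate we need.

**Proposition 2** *Global convergence with error control*

Assume A1–A4, and put $r=(\sqrt z-1)/(\sqrt z+1)$. For every $x>0$, the intervals with end points $u_0P_n^m$ and $u_0Q_n^m$ are nested and contain $u(x)$. Their widths satisfy

$$\big|\log(P_n^m/Q_n^m)\big|\le m\nu\,|\log x|\;|r|^n. \tag{21}$$

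For $x>1$, the rules $u_0P_n^m$ lie alternately above and below the optimal feedback.

Proof: A normalized complete Bernstein function $\Phi$ is concave and nondecreasing. So $\Phi(z)$ lies in the interval $J$ with end points $1$ and $z$, and $g=\Phi'(1)\in[0,1]$. If $g=0$ or $g=1$, then $\Phi=1$ or $\Phi=z$, which is the constant value of $T_g$.

Otherwise, Eq. (6) gives

$$D\stackrel{def}{=}\frac{\Phi-1}{z-1}=C_1+\int\frac{t\,\mu(dt)}{(1+t)(z+t)}.$$

This function has no zeros in the cut plane. It satisfies $\operatorname{Im}D\le0$ in the upper half plane, and $0<D\le1-\Phi(0+)\le1$ on $(0,\infty)$. Therefore $1/D-1=(z-\Phi)/(\Phi-1)$ is a complete Bernstein function.

By Proposition 1 and induction, every $\Phi_n$ is a normalized complete Bernstein function, and $\Phi_{n-1}=T_{g_n}(\Phi_n)$. Each $T_g$ is monotone and maps $J$ into itself. This proves the nesting and the enclosure. For $z>1$ each $T_g$ is nonincreasing, which gives the alternation.

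Finally, for $0<g<1$ and $h=(1-g)t/g$,

$$\Big|\frac{d\log T_g}{d\log t}\Big|=\frac{h\,|z-1|}{(z+h)(1+h)}\le\frac{|z-1|}{(1+\sqrt z)^2}=|r|.$$

The interval $J$ has logarithmic length $\nu|\log x|$, so Eq. (21) follows. □

The same scheme applied to $(W/u_0)^\nu$ gives upper and lower bounds for the value function.

**Corollary 1** *Convergence of perturbation series*

Under A1–A4, the Taylor series of $u$ and of $\log u$ about the steady state converge to these functions in the following ranges:

1. In powers of $x-1$, for $0<x<2$, provided $\nu\le2$.
2. In powers of $\log x$, for $|\log x|<\pi/\nu$.
3. In powers of $r$, for all $x>0$.

Proof: In each variable, the corresponding disc is mapped into the sector of Proposition 1. □

#### 2.1.5 Sharpness

For $\nu=1$, neither the upper limit in A4 nor the ratio $|r|$ in Eq. (21) can be improved.

**Proposition 3** *Sharpness*

1. Let $f$ satisfy A2 and A3 with $\nu=1$ and have a positive zero. If $\theta>2/\alpha$, then $W$ is not a complete Bernstein function of $x$ for any sufficiently small $\delta$.

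2. Fix $\theta\in[1/3,2]$ and $x>0$ with $x\ne1,3$. There is $c>0$ with the following property. For every $n\ge1$, two problems satisfying A1–A4 with $\nu=\alpha=1$ have the same $f_0,\dots,f_{n+1}$, while their optimal harvests satisfy
$$|\log u_+(x)-\log u_-(x)|\ge c\,|r|^n/n.$$

Proof: In both parts we let $\delta\to0$. For $x\ge x^*$ we have $y\ge1$, since the harvest decreases along the path. For $x<x^*$, the inequality $F(y)=f/W\ge f(x)/f(x^*)$ keeps $y$ away from $0$. Thus $W'=O(\delta)$ on compact sets, and

$$W(x)-f(x^*)\to0. \tag{22}$$

1. Keep the unit of stock fixed. Then $x^*$ increases to the maximum point $\bar x$ of $f$. If $W$ has the form (6), then $x^2W'$ is nondecreasing. For $x<x^*$, Eq. (5) then gives
$$W(x)\le u(x)\,(x^*/x)^{2/\theta}\le f(x)\,(\bar x/x)^{2/\theta}.$$
Since $f=x^{\alpha+o(1)}$ at $0$ and $\alpha>2/\theta$, the last expression is below $f(\bar x)$ at some fixed small $x$. For small $\delta$ this contradicts Eq. (22).

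2. Put $j=n+2$ and, for $0<k<1/3$,
$$f_\pm=(1-kx)\,B_\pm,\qquad B_\pm=\frac{x}{(1+\sqrt x)^2}\,e^{\pm r^j/j}.$$
These functions agree to order $n+1$ at $x=1$. The elasticity of $B_\pm$ is
$$\tfrac12(1-r)\pm\tfrac14r^{j-1}(1-r^2).$$
The upper half plane corresponds to the upper half of the unit disc in $r$. On $r=e^{it}$, $0\le t\le\pi$, the imaginary part is $-\frac12\sin t\,(1\pm\cos jt)\le0$. So A3 holds by the maximum principle, with $\alpha=1$.

   This elasticity falls from 1 to 0, so it equals $1-\int x(x+t)^{-1}\mu(dt)$ with $|\mu|=1$. Hence $0\le\arg B_\pm\le\arg x$, and $B_\pm$ has the form (6). Then $B_\pm$ is concave and $xB_\pm$ is convex, with positive second derivative. This gives A2.

   The common discount rate is $\delta=f_\pm'(1)=(1-3k)/8$. Let $k\uparrow1/3$. By Eqs. (5) and (22), the limiting harvests satisfy $F(6u_\pm(x))=6f_\pm(x)$. They lie in a compact subset of $(0,\infty)$ that does not depend on $n$, and $F$ is Lipschitz on compact sets. Since $|f_+(x)-f_-(x)|$ is at least a constant times $|r|^j/j$, the claim follows for $k$ close to $1/3$. □

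## 3 Examples from fisheries management and growth theory

The following growth functions are concave and satisfy A3. The constants $C,K,A,\ell$ are positive, and $d\ge0$.

| Model | $f(x)$ | $\eta(0+)$ | A3 holds for |
|---|---|---|---|
| Pella–Tomlinson (logistic if $\ell=1$) | $Cx\{1-(x/K)^\ell\}$ | $1$ | $\nu\ge\max(1,\ell)$ |
| Gompertz | $Cx\log(K/x)$ | $1$ | $\nu\ge1$ |
| Cobb–Douglas, $0<\alpha<1$ | $Ax^\alpha-dx$ | $\alpha$ | $\nu\ge1$ |
| CES (Beverton–Holt if $\ell=1$), $d<1$ | $Cx\{(1+(x/K)^\ell)^{-1/\ell}-d\}$ | $1$ | $\nu\ge\max(1,\ell)$ |

Put $\xi=(x/K)^\ell$. In the first three cases, A3 can be read from the elasticities

$$1-\frac{\ell\xi}{1-\xi},\qquad 1+\frac1{\log(x/K)},\qquad \alpha-\frac{(1-\alpha)\,d\,x^{1-\alpha}}{A-d\,x^{1-\alpha}}.$$

In the last case,

$$\frac1{1-\eta}=(1-d)\Big(1+\frac1\xi\Big)-\frac d\ell\int_0^1(1+\xi)(1+t\xi)^{1/\ell-1}dt.$$

The argument of the integrand lies between $0$ and $\max(1,\ell)\arg x<\pi$. So the right hand side has negative imaginary part, and hence so does $\eta$.

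### 3.1 A Schaefer fishery with a high discount rate

Take $f=\frac{25}4x-x^2$, $\theta=1$ and $\delta=\frac{17}4$. After a change of time unit, this is a stock with intrinsic growth rate 5% and discount rate 3.4%.

The convergence result of Sandal and Berge 2004 (their Proposition 4) requires their functional $N$ to be positive at the first iterate. Near the steady state this quantity is, to leading order,

$$\tfrac12|U''|\,\Gamma(\Gamma-\delta)(x-1)^2,\qquad \Gamma=\sqrt{-f(1)f''(1)/\theta}.$$

Here $\Gamma\approx3.24<\delta$, so their condition fails.

Proposition 2 applies with $\nu=1$ and $m=2$. Eqs. (10), (11) and (19) give

$$u_0=\tfrac{21}4,\quad u_1=6,\quad u_2=\tfrac{12}{19},\quad u_3=-\tfrac{128}{1805},\quad u_4=\tfrac{10112}{445835},$$

$$g_1=\tfrac47,\quad g_2=\tfrac8{19},\quad g_3=\tfrac{1948}{3465},\quad g_4\approx0.44735.$$

The resulting enclosures of $u(x)/u_0$, rounded outwards, are as follows.

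| $n$ | $x=1/2$ | $x=3$ |
|---|---|---|
| 1 | [0.4049, 0.5103] | [2.609, 4.592] |
| 2 | [0.4525, 0.4706] | [3.384, 3.917] |
| 3 | [0.4590, 0.4622] | [3.615, 3.756] |
| 4 | [0.4604, 0.4610] | [3.676, 3.713] |

### 3.2 The Ramsey model

For Cobb–Douglas production, the exponent $m$ can be removed on a wide range of $\theta$. With capital share $\alpha=1/3$, the range is $1/3\le\theta\le6$.

**Proposition 4** *Padé approximants of the consumption function*

Assume A1, and let $f=Ax^\alpha-dx$ with $0<\alpha<1$, $d\ge0$ and $\alpha\le\theta\le2/\alpha$. Then $u$ is itself a complete Bernstein function of $x$. Its Padé approximants of types $[j/j]$ and $[j+1/j]$ at the steady state converge to it for all $x>0$, and Eq. (21) holds with $m=\nu=1$.

Proof: Put $X=u/x$, $Y=Ax^{\alpha-1}$ and $\varepsilon=xu'/u$. Since $\delta=\alpha A-d$, Eq. (4) reads

$$\theta\varepsilon\,(X-Y+d)=\alpha(A-Y). \tag{23}$$

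Proposition 1 applies with $\nu=1$ and $m=1+\alpha$. So $h=\arg X$ is a bounded harmonic function of $w$ in $|\sigma|<\pi$, and $-\sigma\le h\le\alpha\sigma$ for $\sigma\ge0$. We must show that $h\le0$ for $\sigma>0$.

Suppose that $h_0=\sup_s h(s+i\phi)>0$ for some $\phi\in(0,\pi)$. Then $h_0<\pi$, and the maximum principle gives $h\le h_0\sigma/\phi$ in $S_\phi$. Choose $w_j=s_j+i\phi$ with $h(w_j)\to h_0$.

A subsequence of the translates $h(\cdot+s_j)$ converges to a harmonic function that touches this linear bound at $i\phi$. Since $\varepsilon-1=h_\sigma+ih_s$, the numbers $\varepsilon(w_j)$ tend to a real limit $\bar\varepsilon\ge1+h_0/\phi$. At $w_j$, Eq. (23) gives

$$X=(1-\beta_j)Y+\beta_jA-d,\qquad \beta_j\to\beta=\frac{\alpha}{\theta\bar\varepsilon}\in(0,1).$$

If a subsequence of $s_j$ is bounded above, then $|Y|$ is bounded below along it. Since $\arg Y=(\alpha-1)\phi$, we get $\operatorname{Im}X<0$ for large $j$. This contradicts $0<h_0<\pi$.

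If $s_j\to\infty$, then $X(w_j)\to\beta A-d$. This limit is real while $\arg X\to h_0$, so it must be zero. Thus $d>0$ and $\alpha A/(\theta d)=\bar\varepsilon>1$. Since $\varepsilon$ is bounded for $|\sigma|\le\phi$, $X$ also tends to zero at the real points $s_j$. But Eq. (23) now shows that $\varepsilon>1$ whenever $x$ is real and large and $X$ is small. There $X$ is increasing, so it stays away from zero. This is again a contradiction.

The last assertion follows from the proof of Proposition 2, applied to $u/u_0$. □

As a check, take $f=9x^{1/3}-x$ and $\theta=\delta=2$. Substitution in Eqs. (4) and (5) verifies that

$$u=\tfrac12\big(x+6x^{2/3}+9x^{1/3}\big),\qquad W=\tfrac18\big(x^{1/3}+3\big)^3.$$

Both are positive combinations of powers with exponents in $[0,1]$, and so are complete Bernstein functions. Their series in $x-1$ diverge for $x>2$, while their continued fractions converge for all $x>0$.

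## 4 Summary and discussion

Under A1–A4, the optimal feedback is the $m$-th power of the continued fraction (20), multiplied by the steady state harvest. The coefficients require one square root and no quadrature. The error bound is known in advance, applies at every positive stock level, and does not involve the discount rate. For $\nu=1$, no method that uses the same derivatives of $f$ can guarantee a better geometric ratio over the whole class.

The result also shows why the choice of variable matters in perturbation methods. For $\nu=1$, the series in levels converges up to twice the steady state. The series in logarithms converges from about $0.044$ to $23$ times the steady state, and the series in $r$ converges at every positive stock level.

The analysis is restricted to one stock, continuous time, deterministic growth and isoelastic utility. In particular, it does not cover the cod and tuna specifications of Sandal and Berge 2004, which have other demand curves and stock dependent costs. Isoelasticity enters through Eq. (5), where harvest and value combine into a single ratio. We do not know whether the Bernstein property extends to other utility functions or to stochastic growth.

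## A Details of Lemma 4

We treat the two ends together, with the following notation.

| End | $\gamma$ | $\kappa$ | $\chi$ |
|---|---|---|---|
| $s\to-\infty$ | $\alpha$ | $q$ | $y^{q-p}$ |
| $s\to+\infty$ | $\eta(\infty)$ | $p$ | $y^{p-q}$ |

By Lemma 3, $\chi\to0$ on the real line. By Eq. (7), $\eta\to\gamma$ uniformly for $|\sigma|\le\phi$. Regularity and Eq. (12) give $\gamma\ne1$ and $0<\kappa\gamma\le1+\nu$. Eq. (13) can be written as

$$\theta\lambda_w=(\eta-E)\,\frac{q-py^{q-p}}{1-y^{q-p}},\qquad E_w=E\,(1-E-\theta\lambda_w). \tag{24}$$

The fraction is holomorphic in $\chi$ near $0$, where it equals $\kappa$.

*Limits on the real line.* Since $0<E<1$, we have $E_s=R(E)+o(1)$, where

$$R(E)=E\{1-E-\kappa(\gamma-E)\},\qquad R(1)=\kappa(1-\gamma)\ne0.$$

For large $|s|$, a level at which $R\ne0$ can be crossed in only one direction. Since $R$ has finitely many zeros, $E$ has a limit $\bar E$. This limit is a zero of $R$, so $0\le\bar E<1$.

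Consequently $\lambda_w\to c\stackrel{def}{=}\kappa(\gamma-\bar E)/\theta$. We have $c>0$. This is clear if $\bar E=0$, and otherwise $\theta c=1-\bar E$. At the left end $c\le\alpha/p$, and at the right end $c\le(1+\nu)/q$. In both cases $c\pi/\nu\le L$, by Eq. (12) and $2\pi/q<L$.

*Limits in the strip.* By Eq. (24), the pair $(\chi,E)$ solves a holomorphic system near $(0,\bar E)$. Its right hand side converges, uniformly for $|\sigma|\le\phi$, to that of an autonomous system with rest point $(0,\bar E)$.

Integrate vertically from the real line. By continuous dependence on the data, the solution exists for $|\sigma|\le\phi$ when $|s|$ is large, and it tends to the rest point uniformly. Integration then continues $\omega$ and $\lambda$ as well.

*The inequalities.* Uniformly for $0<\sigma\le\phi$,

$$v=\int_0^\sigma\operatorname{Re}\lambda_w(s+it)\,dt=(c+o(1))\sigma,\qquad a=\int_0^\sigma\operatorname{Re}E(s+it)\,dt=(\bar E+o(1))\sigma.$$

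This gives $0<v<L$ and $a<\sigma$. It also gives $a>0$ if $\bar E>0$.

If $\bar E=0$, then $E_w/E\to\Lambda\stackrel{def}{=}1-\kappa\gamma$, where $|\Lambda|\le\nu$. Therefore

$$a=E(s)\int_0^\sigma\{\cos\Lambda t+o(1)\}\,dt.$$

Since $|\Lambda|\phi<\pi$, the mean of $\cos\Lambda t$ over $[0,\sigma]$ is bounded below by a positive constant. As $E(s)>0$, we obtain $a>0$ for large $|s|$. □
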